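\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aloc}{\alpha_{\mathrm{loc}}}
\newcommand{\amax}{\alpha_{\max}}

\begin{document}

\title{Edge dynamics can halve the capacity of distributed random-access networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a fixed interference graph, distributed random access can carry the same traffic as a central scheduler. We show that this fails under slow edge dynamics. We consider $n$ equally loaded nodes on a dynamic Erd\H{o}s--R\'enyi graph of mean degree $d$, in which every pair is refreshed at rate $\lambda$. Protocols may use unlimited memory, computation and message size, but nodes switch and talk to their neighbors at bounded rates. Let $n\to\infty$ and $\lambda\to0$. If $\lambda\log n\to\infty$, then the capacity of such protocols converges to the largest density of a factor of i.i.d.\ independent set on the Poisson Galton--Watson tree. As $d\to\infty$, this is one half of the centralized capacity. If $\lambda\log n\to0$, then no capacity is lost. For fixed $\lambda>0$, the upper bound extends to a class of unbounded activation rates. This class contains queue-based CSMA with any polynomial activation function and release of the medium by empty nodes. We prove that its stability threshold is $(1+o(1))(\log d)/d$ as $n\to\infty$ and then $d\to\infty$.
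\end{abstract}

\section{Motivation and background}

This paper builds on the model of Sfragara \cite{S21}, in which the edges of a random-access network appear and disappear over time. We determine how much traffic a large network of this kind can carry. Section~\ref{s:wireless} recalls the situation for static networks, Section~\ref{s:mobility} explains the question raised by mobility, and Section~\ref{s:sparse} outlines the answer.

\subsection{Wireless random-access networks}\label{s:wireless}

A wireless network is commonly described by an interference graph. Each node has a queue of packets, and the nodes that transmit at a given time must form an independent set. A central controller can stabilize the queues at every load in the interior of the capacity region \cite{TE92}. In Carrier-Sense Multiple-Access (CSMA) there is no controller: a node waits for a random time and then transmits if it senses no active neighbor.

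A basic result of the field is that decentralization costs no throughput. On every fixed graph, suitable adaptive versions of CSMA achieve the full capacity region \cite{JW10,RSS09,SS12}. The cost is paid in delay, since the activity process is metastable and may need a very long time to move between good schedules \cite{BHNS20,BHNS24}.

\subsection{User mobility}\label{s:mobility}

When users move, the interference graph changes. In \cite{S21} this is modeled by independent Poisson clocks that switch the edges of a finite bipartite graph on and off. It is found there that the typical transition between the two dominant activity states takes a time of the order of the lifetime of an edge, unless the edges are too slow to play a role. So mobility shortens starvation periods.

The same mechanism also destroys good schedules, and adaptive protocols owe their optimality to having unlimited time to find these. This leads to the following question. \emph{Can distributed protocols still match a central scheduler when the interference graph changes slowly, and if not, how much do they lose?}

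\subsection{Sparse random interference graphs}\label{s:sparse}

In a bipartite network, the partition is global information that never goes out of date: alternating between the two sides serves every node half of the time, whatever the edges do. We therefore allow any two nodes to interfere. We keep the independent edge clocks, fix the mean degree $d$, give all nodes the same load, and let the number of nodes $n$ grow.

For slow dynamics and protocols with bounded rates, we identify the limiting capacity for every $d$. There are two regimes, according to whether an edge lives much longer or much shorter than $\log n$. In the first, distributed protocols match the central scheduler. In the second, they can do no better than a memoryless algorithm of finite range. By a theorem of Rahman and Vir\'ag \cite{RV17}, this means that they lose half of the capacity as $d\to\infty$. For fixed speed and $d\to\infty$, we also find the stability threshold of queue-based CSMA, which attains the remaining half without exchanging any messages.

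\section{Model description}

We first describe the nodes, then the edges, and finally the class of protocols.

\subsection{The static model}

Let $V=\{1,\dots,n\}$. Each node is \emph{active} or \emph{inactive}. We write $X(t)$ for the set of active nodes, which is independent in the interference graph, and $X_w(t)=\one\{w\in X(t)\}$. A node is \emph{free} if it is inactive and has no active neighbor.

Packets arrive at the nodes according to independent Poisson processes of rate $\rho\in(0,1)$, called the \emph{load}. The number of packets at $w$ is $Q_w(t)$, and $Q(0)$ is deterministic. Every node has a \emph{service clock} of rate $1$. If it ticks while the node is active and its queue is nonempty, then one packet leaves.

A free node $w$ activates at rate $\phi_w(t)$. An active node deactivates at rate $\psi_w(t)$. It may also \emph{release} the medium, i.e., deactivate, at the moment one of its packets leaves. A \emph{protocol} prescribes the rates and the release decisions. The network is \emph{stable} if the family $(Q(t))_{t\ge0}$ is tight.

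\subsection{Adding edge dynamics}

\begin{definition}[\textbf{Dynamic interference graph}]
Fix $d>0$ and $\lambda>0$, and put $p=d/n$. The graph $G(0)$ has the Erd\H{o}s--R\'enyi law $\mathbb G(n,p)$. Each pair of nodes is \emph{refreshed} at rate $\lambda$, independently of everything else, and after a refresh it is an edge with probability $p$. When an edge appears between two active nodes, a \emph{collision} occurs and one of them deactivates. This node is chosen at random, with probabilities that depend only on the identities of the two nodes.
\end{definition}

Thus edges appear at rate $\lambda p$ and disappear at rate $\lambda(1-p)$, and $G(t)$ has law $\mathbb G(n,p)$ for all $t$. We call either kind of change a \emph{flip}. Unequal edge rates and random collision rules are among the variations proposed in \cite[Remark 2.5]{S21}.

Let $\alpha(G)$ be the independence number of $G$. The \emph{centralized capacity} is
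\begin{equation}
\rho^{\mathrm{cen}}_n=\frac1n\,\E\,\alpha(G(0)).
\end{equation}
No larger load can be stable, since $|X(t)|\le\alpha(G(t))$. Conversely, suppose that after each flip a controller activates a uniformly chosen maximum independent set. By symmetry, each node is then active a fraction $\rho^{\mathrm{cen}}_n$ of the time, so every smaller load is stable.

\subsection{Distributed protocols}

\begin{definition}[\textbf{Distributed protocol}]\label{d:protocol}
Fix $\kappa\ge1$. Communication takes place in \emph{rounds}, at deterministic times that are at least $1/\kappa$ apart. In a round, every node sends its current neighbors everything it knew just before the round. The \emph{knowledge} of a node consists of
\begin{itemize}
\item[-] its identity, the time, the parameters of the model and a private random seed;
\item[-] the entire past of its own queue and activity;
\item[-] for every past time, the identities and activities of its neighbors at that time;
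\item[-] all messages it has received.
\end{itemize}
A protocol is \emph{distributed} if $\phi_w(t)$, $\psi_w(t)$ and the release decision of $w$ at time $t$ are measurable functions of the knowledge of $w$ before $t$, and $\psi_w(t)\le\kappa$.
\end{definition}

The protocol may depend on $n,d,\lambda$ and $\rho$. We consider two conditions on its activation rates.

\begin{definition}[\textbf{Bounded and tempered rates}]
A distributed protocol is \emph{bounded} if $\phi_w(t)\le\kappa$ for all $w$ and $t$. It is \emph{tempered} if, for all $w$ and $s\le t$,
\begin{equation}\label{e:tempered}
\big|\log(1+\phi_w(t))-\log(1+\phi_w(s))\big|\le\kappa\big(1+t-s+N_w[s,t]\big),
\end{equation}
where $N_w[s,t]$ counts the arrivals and departures at $w$ during $[s,t]$. The \emph{distributed capacity} $\rho_n^{\mathrm{dis}}$ is the supremum of the loads at which some bounded distributed protocol is stable.
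\end{definition}

Condition \eqref{e:tempered} limits how fast a rate can change. Tempered rates may be arbitrarily large, and arbitrarily different at different nodes.

\section{Main results}

We first treat general distributed protocols (Theorems~\ref{t:upper} and~\ref{t:capacity}) and then queue-based CSMA (Theorem~\ref{t:csma}).

\subsection{General distributed protocols}

We begin with two constants from the theory of static random graphs. By \cite{BGT13}, $\alpha(\mathbb G(n,d/n))/n$ converges in probability to a constant $\amax(d)$. In particular, $\rho_n^{\mathrm{cen}}\to\amax(d)$.

\begin{definition}[\textbf{Local independence ratio}]
Consider graphs whose nodes carry labels in $[0,1]$. A \emph{local rule} of radius $r$ decides whether to select a node through a measurable, isomorphism-invariant function of its labeled rooted $r$-neighborhood, in such a way that the selected set is always independent. Let $\mathrm{PGW}(d)$ be the Galton--Watson tree with Poisson$(d)$ offspring, equipped with i.i.d.\ uniform labels. We define $\aloc(d)$ as the supremum, over all local rules of finite radius, of the probability that its root is selected.
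\end{definition}

The selected sets are known as factor of i.i.d.\ independent sets. By Frieze \cite{F90} and by Rahman and Vir\'ag \cite[Theorem 4.1]{RV17}, respectively,
\begin{equation}\label{e:known}
\amax(d)=(2+o(1))\frac{\log d}{d},\qquad \aloc(d)=(1+o(1))\frac{\log d}{d},\qquad d\to\infty.
\end{equation}

Our first result says that a distributed protocol cannot beat the local rules, however long it has been running.

\begin{theorem}[\textbf{Upper bound for distributed protocols}]\label{t:upper}
Fix $d>0$, $\kappa\ge1$ and $\varepsilon>0$. Consider either
\begin{itemize}
\item[$(\mathrm B)$] bounded protocols, where $\lambda=\lambda(n)$ is bounded above and $\lambda\log n\to\infty$, or
\item[$(\mathrm T)$] tempered protocols, where $\lambda>0$ is fixed.
\end{itemize}
There is a constant $C=C(d,\varepsilon)$ such that, for all large $n$, every such protocol satisfies, at every load and for all initial queues and activities,
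\begin{equation}\label{e:upper}
\frac1n\,\E|X(t)|\le\aloc(d)+\varepsilon\qquad\text{for all }t\ge C/\lambda.
\end{equation}
If $\rho>\aloc(d)+\varepsilon$, then the mean total queue length grows linearly and the network is unstable. These conclusions remain valid if, at each time $t$, every node is told the history of the whole network up to time $t-C/\lambda$.
\end{theorem}

For slow dynamics, both the constant $\aloc(d)$ and the scale $1/\log n$ are sharp.

\begin{theorem}[\textbf{Capacity under slow dynamics}]\label{t:capacity}
Fix $d>0$ and $\kappa\ge1$, and let $\lambda=\lambda(n)\to0$.
\begin{itemize}
\item[$(\mathrm I)$] If $\lambda\log n\to\infty$, then $\rho_n^{\mathrm{dis}}\to\aloc(d)$. Consequently,
\begin{equation}
\lim_{d\to\infty}\lim_{n\to\infty}\frac{\rho_n^{\mathrm{dis}}}{\rho_n^{\mathrm{cen}}}=\frac12.
\end{equation}
\item[$(\mathrm{II})$] If $\lambda\log n\to0$, then $\rho_n^{\mathrm{dis}}\to\amax(d)$, and so $\rho_n^{\mathrm{dis}}/\rho_n^{\mathrm{cen}}\to1$.
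\end{itemize}
\end{theorem}

The loss in (I) comes from decentralization. A central controller that obeys the same bounds $\phi_w,\psi_w\le\kappa$ still attains $\amax(d)$ whenever $\lambda\to0$ (Remark~\ref{r:central}).

\subsection{Model with queue-based activation rates}

\begin{assumption}[\textbf{Queue-based CSMA}]\label{a:csma}
Let $g\colon\mathbb N_0\to[0,\infty)$ be non-decreasing, with
\[
g(0)=0<g(1),\qquad \sup_{x\ge0}\frac{1+g(x+1)}{1+g(x)}<\infty.
\]
The rates are $\phi_w(t)=g(Q_w(t-))$ and $\psi_w(t)=1$, and a node releases the medium exactly when its queue becomes empty. Nodes with an empty queue are initially inactive.
\end{assumption}

This protocol is tempered for $\kappa$ large enough. The assumption covers the functions $g(x)=Bx^\beta$ used in \cite{BHNS24,S21}, for all $B,\beta>0$.

\begin{theorem}[\textbf{Stability threshold of queue-based CSMA}]\label{t:csma}
Suppose that Assumption~\ref{a:csma} holds, and let $\varepsilon\in(0,1)$. There is $d_0=d_0(\varepsilon,g)$ such that the following holds for all $d\ge d_0$, all $\lambda>0$ and all $n\ge n_0(d,\lambda,\varepsilon,g)$.
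\begin{itemize}
\item[(i)] If $\rho\ge(1+\varepsilon)(\log d)/d$, then the network is unstable.
\item[(ii)] If $\rho\le(1-\varepsilon)(\log d)/d$ and $d^{-\varepsilon/8}\le\lambda\le d^{\varepsilon/8}$, then the network is stable. Moreover, $\sup_t\E\,e^{\eta Q_w(t)}<\infty$ for some $\eta>0$ and all $w$.
\end{itemize}
\end{theorem}

Every fixed $\lambda>0$ lies in the range of (ii) once $d$ is large. In that limit, queue-based CSMA is optimal to first order among all tempered distributed protocols, and the choice of $g$ does not affect the leading term of the threshold.

\subsection{Discussion and related work}

\textbf{Intuition.} The state of a protocol may encode a global computation on the current graph. After a time of order $1/\lambda$, most edges have been replaced by edges that are independent of that state. For the new graph, the old state is just a collection of random labels. If $1/\lambda=o(\log n)$, then in the meantime each node has heard only from a small tree-like neighborhood. The protocol therefore acts as a local rule.

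\medskip\noindent
\textbf{Assumptions.} With unbounded activation rates there is no a priori bound on the speed of information. A single deactivation can trigger an almost instantaneous cascade of activations and blockings, whose order is dictated by queues that were shaped by the past of the graph. Most of Section~\ref{s:edge} is devoted to these cascades, and this is where \eqref{e:tempered} is used. Our proofs also rely on the independence of the edges, and do not cover users moving in the plane.

\medskip\noindent
\textbf{Scheduling.} For static graphs, Shah, Tse and Tsitsiklis \cite{STT11} show under complexity assumptions that high throughput, low delay and efficient computation cannot be combined in general. Theorem~\ref{t:upper} allows any delay and any amount of computation, and needs no such assumption. Ghaderi, Borst and Whiting \cite{GBW14} show that aggressive queue-based rules can be unstable inside the capacity region of particular static graphs. Time-varying channels under fixed interference constraints are studied in \cite{LE13,LLS09,YSY13}. Those papers analyze specific families of protocols, which are shown to be optimal when they are fast enough, or to achieve a guaranteed fraction of the capacity. We know of no earlier work that determines the capacity of all distributed protocols on a changing interference graph.

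\medskip\noindent
\textbf{Local algorithms.} The gap between local and optimal independent sets was discovered by Gamarnik and Sudan \cite{GS17}, and the factor $\frac12$ in \eqref{e:known} is due to \cite{RV17}. These results concern algorithms that start from i.i.d.\ labels and run for a bounded time. They do not limit protocols that run forever, as the optimality of CSMA on static graphs shows. Our contribution is to prove that edge dynamics bring such protocols within their scope. The factorial bound on increasing paths in Section~\ref{s:cascades} adapts a standard argument for random greedy algorithms; see, e.g., \cite{NO08}. The alternative in Lemma~\ref{l:alternative} is in the spirit of local occupancy \cite{DJPR18}, which has been applied to Glauber dynamics on static graphs in \cite{DT26,LMRRW24}.

\section{The edge dynamics}\label{s:edge}

The goal of this section is Proposition~\ref{p:memory}, which compares an arbitrary protocol with a local rule. Throughout, we assume (B) or (T). All $o(1)$ terms refer to $n\to\infty$ and are uniform in the protocol, the load, the initial state and the time of observation.

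\subsection{The observation window}

Choose $L>0$ with $de^{-L}\le\varepsilon/2$, and set
\[
D=1+d(1+L),\qquad\gamma=\frac1{20D}.
\]
Choose $L_0$ with $4(1+d)e^{-L_0}\le\gamma^4$, and put
\[
C=L_0+L,\qquad t_0=L_0/\lambda,\qquad T=C/\lambda.
\]
Then $T=o(\log n)$, and $T$ is constant in case (T). To study the network at a time $t\ge T$, we move the origin of time to $t-T$. It thus suffices to bound $\E|X(T)|$. We write $\mathcal F_0$ for the history up to the new origin, including the seeds.

\medskip\noindent
\textbf{Graphical construction.} Each node $w$ has a unit-intensity Poisson process $\Pi_w$ on $\mathbb R\times[0,\infty)$. At a point $(t,y)\in\Pi_w$, the node activates if it is free and $y\le\phi_w(t)$. Deactivations at rate $\psi_w(t)$ are generated in the same way from \emph{deactivation marks} in $\mathbb R\times[0,\kappa]$. Each appearance of an edge carries an independent uniform variable that resolves a possible collision.

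\medskip\noindent
\textbf{Bounds on the rates.} We define a constant $K$, a set $W_1\subseteq V$ and finite numbers $a_w,b_w$ such that
\begin{equation}\label{e:envelope}
b_w\le\phi_w(t)\le a_w\quad\text{for }t\in[0,T],\qquad a_w=K(1+b_w)\quad\text{for }w\notin W_1.
\end{equation}
In case (B), take $K=\kappa$, $W_1=\emptyset$ and $b_w=0$. In case (T), let $M_w$ count the arrivals and service ticks of $w$ in $[0,T]$. This is a Poisson variable of mean at most $2T$. Choose a constant $M$ with $\P(M_w>M)\le\gamma^2/2$, and set
\[
W_1=\{w\colon M_w>M\},\qquad K=e^{2\kappa(1+T+M)}.
\]
For $w\notin W_1$, take $b_w=\big(K^{-1/2}(1+\phi_w(0))-1\big)_+$. For $w\in W_1$, take $b_w=0$ and $a_w=e^{\kappa(1+T+M_w)}(1+\phi_w(0))$. Then \eqref{e:envelope} follows from \eqref{e:tempered}.

\medskip\noindent
\textbf{Decorated balls.} Let $\Gamma$ consist of the edges that are present at some time in $[t_0,T]$. It is an Erd\H{o}s--R\'enyi graph with edge probability between $p$ and $D/n$. We decorate each edge with its trajectory on $[t_0,T]$ and its collision variables. We decorate each node $w$ with its knowledge at time $t_0$, the numbers $a_w,b_w$, and its arrivals, service ticks and Poisson points in $(t_0,T]$. The delayed global information in Theorem~\ref{t:upper} is $\mathcal F_0$-measurable up to time $T$, and we add it to the decorations.

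We can run the protocol from $t_0$ to $T$ on any finite rooted decorated graph. To do so, we extend its rules arbitrarily to histories that cannot occur, and truncate $\phi_w$ to $[b_w,a_w]$. Let $f$ be the activity of the root at time $T$ in this run. We put $f=0$ if the run is not well defined, for instance if an identity is repeated. On $\Gamma$ itself, the run reproduces the true process.

Let $\Gamma_R(v)$ be the decorated subgraph induced by the nodes within distance $R$ of $v$. For $R=o(\log n)$, the expected size of $\Gamma_{R+1}(v)$ is at most $(1+D)^{R+1}=n^{o(1)}$. An exploration of $n^{1/4}$ nodes finds a cycle with probability $O(n^{-1/2})$. Hence
\begin{equation}\label{e:tree}
\P\big(\Gamma_{R+1}(v)\text{ is a tree with at most }n^{1/4}\text{ nodes}\big)=1-o(1).
\end{equation}

The interval $[0,t_0]$ serves to decouple the numbers $b_w$ from the graph. Let $\Theta$ denote the collection of all edge trajectories, service ticks and deactivation marks in $[t_0,T]$.

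\begin{lemma}[\textbf{Old edges}]\label{l:old}
On an extended probability space there is a graph $O\subseteq G(t_0)$ with the following properties.
\begin{itemize}
\item[(i)] The pairs $(\one\{e\in O\},\text{trajectory of }e)$ are independent for different $e$, and are independent of the arrivals and clocks of the nodes. Moreover, $\P(e\in O)=p\eta$ with $(1+d)\eta\le\gamma^4/2$.
\item[(ii)] Let $W$ consist of $W_1$ and the endpoints of the edges of $O$, and let $\mathcal G=\sigma(\mathcal F_0,O,W_1)$. Given $\mathcal G$, the law of $\Theta$ is invariant under all permutations of $V\setminus W$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $p_1=p(1-e^{-L_0})$. A pair is present at time $t_0$ with probability $p_1$ if it is absent at time $0$, and with probability $p_1+e^{-L_0}$ otherwise. We may therefore construct $G(t_0)$ as $G'\cup O$. Here $G'$ has law $\mathbb G(n,p_1)$ and is independent of $(\mathcal F_0,O)$, while $O$ retains each edge of $G(0)$ independently with probability $\eta=e^{-L_0}/(1-p_1)\le2e^{-L_0}$. This gives (i).

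A permutation of $V\setminus W$ fixes $O$. It preserves the law of $G'$ and the edge dynamics after $t_0$. Given $\mathcal G$, the clocks of different nodes are independent of each other and of the edges, and they are identically distributed outside $W_1$. This gives (ii).
\end{proof}

\subsection{Activation cascades}\label{s:cascades}

\begin{lemma}[\textbf{Range of influence}]\label{l:range}
There is $R=R(n)=o(\log n)$ such that, for a uniformly chosen node $v$,
\[
\P\big(X_v(T)\ne f(\Gamma_R(v))\big)=o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a path of discrepancies.} Compare the runs on $\Gamma$ and on $\Gamma_R(v)$. For a node $w$ of the ball, let $\tau_w$ be the first time at which its activity differs in the two runs, or at which it enters a round with different knowledge.

Suppose that $w$ is within distance $R-1$ of $v$ and that $\tau_w\le T$. Then some $\Gamma$-neighbor $u$ has $\tau_u<\tau_w$. Otherwise the knowledge of $w$ and the activities of its $\Gamma$-neighbors would agree before $\tau_w$, and $w$ would behave in the same way in both runs at time $\tau_w$. So if $X_v(T)\ne f(\Gamma_R(v))$, then $\Gamma$ contains a path $w_1,\dots,w_R=v$ with
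\begin{equation}\label{e:chain}
t_0<\tau_{w_1}<\dots<\tau_{w_R}\le T.
\end{equation}
Call a path \emph{clean} if the nodes within distance $2$ of it induce a tree in $\Gamma$. On the event in \eqref{e:tree}, our path is clean.

\medskip
\emph{Step 2: bad paths.} Let $\delta\in(0,1]$ be a constant, to be chosen in Step 4. Divide $(t_0,T]$ into $J=\lceil T/\delta\rceil$ blocks of equal length. A \emph{split path} is a path $w_1,\dots,w_R$ in $\Gamma$ together with a division into $J$ consecutive, possibly empty, segments. Let $A_j$ consist of the nodes of segment $j$ and their $\Gamma$-neighbors.

An \emph{interruption} is a time in some block $j$ at which a node of $A_j$ has a service tick, a deactivation mark, or a flip of an incident edge. Let $m$ be the number of interruptions, and let $\omega$ be the number of nodes of the path that lie in $W$. The interruptions, the rounds and the right endpoints of the blocks are the \emph{cut points}. They divide $(t_0,T]$ into $\ell$ open \emph{quiet intervals}, where $\ell$ is the number of cut points and
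\begin{equation}\label{e:ell}
\ell\le m+J+\kappa T+1.
\end{equation}

A time $t$ in a quiet interval $(s,s')$ is \emph{admissible} for $w$ if $\Pi_w$ has a point in $\{t\}\times[0,a_w]$ and no point in $(s,t)\times[0,b_w]$. The split path is \emph{bad} if there is a set $U\subseteq\{i\colon w_i\notin W\}$ with $|U|\ge R-\ell-\omega$ and an increasing sequence of times $(s_i)_{i\in U}$ such that $s_i$ is admissible for $w_i$.

Split the path in \eqref{e:chain} according to the blocks that contain the times $\tau_{w_i}$. We claim that it is bad. At most $\ell$ of these times are cut points. Suppose that $\tau_{w_i}$ lies in a quiet interval $(s,s')$. During this interval there is no round, no edge at $w_i$ flips, and neither $w_i$ nor any of its neighbors deactivates in either run. So $w_i$ activates at time $\tau_{w_i}$ in one of the runs, and in that run it was free throughout $(s,\tau_{w_i})$. Since its rate lies in $[b_{w_i},a_{w_i}]$, the time $\tau_{w_i}$ is admissible. This proves the claim.

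It remains to show that the number $N$ of clean bad split paths satisfies $\E N=o(n)$.

\medskip
\emph{Step 3: symmetrization.} The variable $N$ is a function of $\Theta$, $W$, $(b_w)_{w\notin W}$ and $(\Pi_w)$, and it does not change when the nodes outside $W$ are relabeled. The numbers $b_w$ are $\mathcal G$-measurable. By Lemma~\ref{l:old}(ii), $\E N$ is unchanged if we shuffle $(b_w)_{w\notin W}$ by a uniform random permutation, keeping $a_w=K(1+b_w)$. We do so, and condition on $\mathcal G$ and $\Theta$. This fixes the split paths and their quiet intervals.

For a node outside $W$ with value $b$, the admissible times in $(s,s')$ have intensity measure
\[
\mu_b(dt)=K(1+b)e^{-b(t-s)}\,dt.
\]
Its total mass is at most $2K$, because $s'-s\le1$. For $k$ distinct nodes with values $\beta_1,\dots,\beta_k$, the probability of finding increasing admissible times in $(s,s')$ is at most
\[
(\mu_{\beta_1}\otimes\dots\otimes\mu_{\beta_k})(s_1<\dots<s_k).
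\]
The sum of this quantity over all $k!$ arrangements of the values is at most $(2K)^k$. Its average is thus at most $(2K)^k/k!$, however large the values are.

Now fix $U$ with $|U|=k$, and fix the numbers $k_1,\dots,k_\ell$ of its times that fall in the successive quiet intervals. Different intervals involve different nodes, and the law of the shuffle is invariant under separate permutations within these groups. The bounds therefore multiply. By the multinomial theorem,
\[
\sum_{k_1+\dots+k_\ell=k}\ \prod_{j=1}^{\ell}\frac{(2K)^{k_j}}{k_j!}=\frac{(2K\ell)^k}{k!}\le\gamma^ke^{2K\ell/\gamma}.
\]
There are at most $2^R$ choices of $U$, and $k\ge R-\ell-\omega$. With $\theta=2K/\gamma+\log(1/\gamma)$, we obtain for each split path
\begin{equation}\label{e:bad}
\P(\text{bad}\mid\mathcal G,\Theta)\le(2\gamma)^R\,\gamma^{-\omega}e^{\theta\ell}.
\end{equation}

\medskip
\emph{Step 4: two moment bounds.} Fix distinct nodes $w_1,\dots,w_R$ and a division into segments. Let $P$ be the event that they form a path in $\Gamma$, and $P'$ the event that they form a clean path. We show that, for $\delta$ small and $n$ large,
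\begin{equation}\label{e:moments}
\E\big[\one_P\,\gamma^{-2\omega}\big]\le(D/n)^{R-1}e^R,\qquad
\E\big[\one_{P'}\,e^{2\theta m}\big]\le(D/n)^{R-1}2^R.
\end{equation}

For the first bound, note that $\omega$ is at most twice the number of edges of $O$ that meet the path, plus the number of its nodes in $W_1$. We use the independence in Lemma~\ref{l:old}(i). Each of the $R-1$ pairs of the path contributes a factor of at most $(D/n)(1+\eta\gamma^{-4})$. Each of the at most $Rn$ other pairs that meet the path contributes at most $1+p\eta\gamma^{-4}$. Each node contributes at most $1+\gamma^{-2}\P(w\in W_1)\le3/2$. The product is at most
\[
(D/n)^{R-1}\exp\big(R\,[(1+d)\eta\gamma^{-4}+\tfrac12]\big)\le(D/n)^{R-1}e^R.
\]

For the second bound, condition on $\Gamma$. The edge trajectories and the node clocks remain independent. On $P'$, a node belongs to at most three of the sets $A_j$, and an edge meets at most six of them. A node therefore contributes a factor of at most $\exp(3\delta(\kappa+1)(e^{2\theta}-1))$ to $\E[e^{2\theta m}\mid\Gamma]$.

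For a pair $e$, let $F_e$ be its number of flips in a given union of at most six blocks. Unconditionally, $\E F_e\le12\lambda p\delta$. Let $Z_e$ be $\one\{e\in G(t_0)\}$ plus the number of refreshes in $(t_0,T]$ after which $e$ is present. Then $F_e\le2Z_e$, and $Z_e$ is a sum of independent Bernoulli$(p)$ and Poisson$(pL)$ variables. Since $\P(e\in\Gamma)\ge p$,
\[
\E\big[e^{2\theta F_e}-1\mid e\in\Gamma\big]\le\frac{e^{4\theta}\,\P(F_e\ge1)+\E[e^{4\theta Z_e};Z_e\ge2]}{p}\le12\lambda\delta e^{4\theta}+O(1/n).
\]
Let $S$ be the number of nodes within distance $2$ of the path. On $P'$, at most $S$ nodes and $S$ edges contribute. Since $\lambda$ is bounded, for any $\zeta>0$ we can choose the constant $\delta$ so that $\E[e^{2\theta m}\mid\Gamma]\le e^{\zeta S}$ on $P'$ for large $n$. Given $P$, the variable $S$ is dominated by the total size of $R$ independent branching processes with Binomial$(n,D/n)$ offspring, stopped after two generations. Hence
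\[
\E[e^{\zeta S}\mid P]\le\exp\Big(R\big[\zeta+D\big(e^{\zeta+D(e^\zeta-1)}-1\big)\big]\Big)\le2^R
\]
for $\zeta$ small in terms of $D$. This proves \eqref{e:moments}.

\medskip
\emph{Step 5: summation.} There are at most $n^R$ sequences of nodes and at most $2^{R+J}$ divisions. By \eqref{e:ell}, \eqref{e:bad}, \eqref{e:moments} and the Cauchy--Schwarz inequality,
\[
\E N\le n\big(4\sqrt{2e}\,\gamma D\big)^R\,2^Je^{\theta(J+\kappa T+1)}\le n\,2^{-R}e^{c(1+T)},
\]
where $c$ does not depend on $n$ or $R$. Take $R=\lceil2c(1+T)+\sqrt{\log n}\,\rceil$. Then $R=o(\log n)$ and $\E N=o(n)$.
\end{proof}

\subsection{Memory vs.\ dynamics}

Lemma~\ref{l:range} does not yet give a local rule, because the decorations are neither i.i.d.\ nor independent of $\Gamma$. We now show that they can be turned into i.i.d.\ labels for the graph of new edges.

\begin{proposition}[\textbf{Reduction to a local rule}]\label{p:memory}
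With $d'=d(1-e^{-L})$,
\[
\frac1n\,\E|X(T)|\le\aloc(d')+o(1).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: separating the new edges.} A pair that is absent at $t_0$ is present at $T$ with probability $q=d'/n$. Let $\nu_1$ and $\nu_0$ be the laws of its decoration, conditioned on being present and absent at $T$, respectively.

Given the history up to $t_0$, we construct the edge process as follows. Give each pair an independent \emph{background} decoration. Its law is $\nu_0$ if the pair is absent at $t_0$, and is that of the unconditioned dynamics otherwise. Independently, sample a graph $H$ with law $\mathbb G(n,q)$ and give its edges i.i.d.\ decorations with law $\nu_1$. The pairs in $H\setminus G(t_0)$ follow their $H$-decoration, and all other pairs follow their background decoration. This yields the correct law.

Let $B$ be the graph of the pairs whose background trajectory is not identically absent, together with these decorations and all node decorations. Then $B$ is independent of the decorated graph $H$. Moreover, $\Gamma=B\cup H$ and $H\setminus B\subseteq G(T)$. Given $\Gamma$, each of its edges lies in $B\cap H$ with probability $O(1/n)$. So \eqref{e:tree} remains true if we also require that $\Gamma_{R+1}(v)$ has no edge of $B\cap H$.

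\medskip
\emph{Step 2: the local rule.} Condition on $B$ and build a rooted decorated graph $\mathcal U$. Start with a copy of $B$ and a uniformly chosen root $o$ in it. To each node of the copy, attach an independent Poisson$(d')$ number of \emph{new} edges, with i.i.d.\ decorations of law $\nu_1$. Each new edge leads to a uniformly chosen node of a fresh copy of $B$. Repeat this in every fresh copy.

Let $\mathcal T$ be the component of $o$ formed by the new edges. It has law $\mathrm{PGW}(d')$. Deleting the edges of $\mathcal T$ from $\mathcal U$ leaves one component for each $x\in\mathcal T$. Rooted at $x$, these decorated components are i.i.d.\ given $\mathcal T$. They can therefore be generated from i.i.d.\ uniform labels on $\mathcal T$. So can the decorations of the edges of $\mathcal T$: let the label of $x$ also encode a uniform variable $u_x$ and an i.i.d.\ list with law $\nu_1$, and give an edge $xy$ with $u_x<u_y$ the entry of the list of $y$ indexed by the rank of $u_x$ among the neighbors of $y$.

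Let $F(x)$ be the value of $f$ on the ball of radius $R$ around $x$ in $\mathcal U$. By the above, $F(x)$ is a fixed isomorphism-invariant function of the labeled $(R+1)$-neighborhood of $x$ in $\mathcal T$. Hence
\[
I=\{x\in\mathcal T\colon F(x)=1,\ F(y)=0\text{ for all $\mathcal T$-neighbors $y$ of $x$}\}
\]
is produced by a local rule, where we set $F=0$ on neighborhoods that are not trees. The rule depends on $n$ and $B$, but $\aloc$ is a supremum over all rules. Thus
\begin{equation}\label{e:rule}
\P(o\in I\mid B)\le\aloc(d').
\end{equation}

\medskip
\emph{Step 3: coupling.} Let $v$ be uniform in $V$ and let $o$ be its copy. Given $B$, explore the balls of radius $R+1$ around $v$ and $o$ simultaneously, breadth first. When a node is processed, its $B$-edges are the same in both graphs. Its $H$-edges to unprocessed nodes are present independently with probability $q$. As long as at most $n^{1/4}$ nodes have been processed, the set of their endpoints is within total variation distance $nq^2+O(qn^{1/4})=O(n^{-3/4})$ of a Poisson$(d')$ sample of uniform nodes. We can therefore match these edges, with their decorations, to the new edges of $\mathcal U$, with total failure probability $O(n^{-1/2})$.

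If the matching succeeds and $\Gamma_{R+1}(v)$ is a tree with at most $n^{1/4}$ nodes and no edge of $B\cap H$, then the two decorated balls are isomorphic, with $H$-edges corresponding to new edges. This has probability $1-o(1)$.

The degrees in $\Gamma$ have bounded second moment. By Lemma~\ref{l:range} and the Cauchy--Schwarz inequality, with probability $1-o(1)$ we have $X_u(T)=f(\Gamma_R(u))$ for $u=v$ and for all neighbors $u$ of $v$. Suppose that these events occur and that $v\in X(T)$. The $H$-neighbors of $v$ are adjacent to it in $G(T)$, so they are inactive, and therefore $o\in I$. Hence $\P(v\in X(T))\le\P(o\in I)+o(1)$, and \eqref{e:rule} completes the proof.
\end{proof}

\section{Proofs of the main results}

We first prove the two results on general protocols and then turn to queue-based CSMA.

\subsection{Proofs for general distributed protocols}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
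We have $\aloc(d')\le\aloc(d)+d-d'$. To see this, retain each edge of $\mathrm{PGW}(d)$ with probability $d'/d$, generating the coins from the labels as above. The component of the root becomes $\mathrm{PGW}(d')$. Apply a local rule to the retained graph, and discard the endpoints of the removed edges. The root is discarded with probability at most $d-d'$.

Since $d-d'\le\varepsilon/2$, Proposition~\ref{p:memory} gives \eqref{e:upper}, also in the presence of delayed global information. Packets leave at rate at most $|X(t)|$, so
\[
\liminf_{t\to\infty}\frac1{nt}\sum_{w}\E Q_w(t)\ge\rho-\aloc(d)-\varepsilon.
\]
The variables $Q_w(t)/t$, $t\ge1$, are bounded in $L^2$. Tightness of $Q(t)$ would therefore force $\E Q_w(t)/t\to0$, which is impossible when the right-hand side is positive.
\end{proof}

For the lower bounds, let $\lambda\to0$ and hold a round at every multiple of $1/\kappa$. Divide time into \emph{frames} of length $h=h(n)\in\kappa^{-1}\mathbb N$, with $h\to\infty$ and $\lambda h\to0$. For a given frame, let $G_0$ be the graph at its start. Let $G_\cap$ and $G_\cup$ consist of the edges that are present at all times and at some time in the frame, respectively. Counting flips gives
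\begin{equation}\label{e:flips}
\E|G_\cup\setminus G_\cap|\le nd\lambda h=o(n).
\end{equation}

A \emph{frame protocol} spends an initial part of each frame, of deterministic length $o(h)$, on selecting nodes. The selection procedure is the same in every frame, treats all nodes symmetrically, and uses only the graph during that frame and fresh randomness. For the rest of the frame, the selected nodes use $(\phi,\psi)=(\kappa,0)$. In all other situations a node uses $(0,\kappa)$. There are no releases. A node is \emph{successful} if it is selected and none of its $G_\cup$-neighbors is. Let $\sigma_n$ be the probability of this event.

\begin{lemma}[\textbf{Frame protocols}]\label{l:frames}
If $\rho<\liminf_n\sigma_n$, then the frame protocol is stable for large $n$.
\end{lemma}

\begin{proof}
Suppose that $v$ is successful in frame $k$. After the selection, wait until each $G_\cup$-neighbor of $v$ has had a deactivation mark, and then until $\Pi_v$ has a point of height at most $\kappa$. From then on, $v$ is active until the frame ends. Given the graph process and the selection, the mean waiting time is at most $(1+\deg_{G_\cup}v)/\kappa$.

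Let $S_k$ be the number of service ticks of $v$ in the remainder of the frame, with $S_k=0$ if $v$ is not successful. Then $\E S_k\ge\sigma_nh-o(h)$. If $A_k$ is the number of arrivals at $v$ in the frame, then
\[
Q_v((k+1)h)\le(Q_v(kh)-S_k)_++A_k.
\]
The sequence $(A_k,S_k)$ is stationary and ergodic, since each term is a fixed function of the graph process in one frame and of i.i.d.\ randomness. For large $n$ we have $\E A_k=\rho h<\E S_k$. By Loynes' theorem \cite{L62}, a single-server queue with stationary ergodic increments of negative mean is tight. The claim follows.
\end{proof}

\begin{remark}[\textbf{Central control with bounded rates}]\label{r:central}
A controller can select a uniformly chosen maximum independent set of $G_0$. By \eqref{e:flips}, this gives $\sigma_n\to\amax(d)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:capacity}]
We treat the two regimes separately.

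\medskip
(I) The upper bound is Theorem~\ref{t:upper}. For the lower bound, fix a local rule of radius $r$. At the start of a frame, every node draws a uniform label and records its neighbors in $G_0$. These data are forwarded for $r$ rounds. A node that has learned its labeled $r$-neighborhood in $G_0$ applies the rule. The other nodes are not selected.

With probability $1-o(1)$, no pair that meets the $(r+1)$-neighborhood of a given node $v$ flips during the frame. In that case $v$ and its neighbors all apply the rule, and $v$ is successful if it is selected. Since $G_0$ converges locally to $\mathrm{PGW}(d)$, the probability $\sigma_n$ converges to the density of the rule. Lemma~\ref{l:frames} gives
\begin{equation}\label{e:lower}
\liminf_{n\to\infty}\rho_n^{\mathrm{dis}}\ge\aloc(d)\qquad\text{whenever }\lambda\to0.
\end{equation}
The limit $\frac12$ follows from \eqref{e:known}.

\medskip
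(II) The upper bound is $\rho_n^{\mathrm{dis}}\le\rho_n^{\mathrm{cen}}$. If $d\le1$, then $\mathrm{PGW}(d)$ is almost surely finite. Selecting a maximum independent set in each component with at most $r$ nodes, with ties broken by the labels, is a local rule. By local convergence, its density tends to $\amax(d)$ as $r\to\infty$. So \eqref{e:lower} suffices.

Let $d>1$, and choose $h$ with $\log n=o(h)$ and $\lambda h\to0$. Both $G_\cap$ and $G_\cup$ are Erd\H{o}s--R\'enyi graphs of mean degree $d+o(1)$. By \cite{CL01}, there is $r=O(\log n)$ such that, with high probability, all components of $G_\cap$ have diameter at most $r$. We work on this event.

During the first $r$ rounds, the nodes forward the adjacency lists of $G_0$. Each node $u$ then considers the subgraph of $G_0$ induced by the nodes whose lists it knows. It picks a uniformly random maximum independent set $I_u$ of this subgraph, and a uniform priority. These proposals are forwarded for $r$ further rounds. A node is selected if it belongs to the proposal of highest priority that it has seen.

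Let $A$ be a component of $G_\cup$, let $u$ be its node of highest priority, and let $A'$ be the component of $u$ in $G_\cap$. All nodes of $A'$ adopt $I_u$. Moreover, $I_u\subseteq A$ and
\[
|I_u|\ge\alpha(G_0[A'])\ge\alpha(G_0[A])-|A\setminus A'|.
\]
Let $Z$ be the union of the sets $A\setminus A'$. A node of $I_u$ is successful unless it is within $G_\cup$-distance $1$ of $Z$ or is an endpoint of an edge of $G_\cup\setminus G_0$.

We claim that $\E|Z|=o(n)$. With high probability, the giant component of $G_\cap$ is contained in that of $G_\cup$ and misses only $o(n)$ of its nodes. The node of highest priority is uniform in the larger one, so the giant contributes $o(n)$. The expected fraction of nodes in other components with more than $k$ nodes vanishes as $n\to\infty$ and then $k\to\infty$. A component with at most $k$ nodes contributes only if it contains an edge of $G_\cup\setminus G_\cap$. The claim now follows from \eqref{e:flips}.

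By the Cauchy--Schwarz inequality, the expected number of neighbors of $Z$ is also $o(n)$. Summing over the components gives $n\sigma_n\ge\E\,\alpha(G_0)-o(n)$, and Lemma~\ref{l:frames} completes the proof.
\end{proof}

\subsection{Proof for the model with queue-based activation rates}

Under Assumption~\ref{a:csma}, $(Q,X,G)$ is a Markov chain in which every active node has a nonempty queue. In this subsection we start it from an arbitrary state. Put $\xi=(\log d)/d$ and, for a time horizon $h$, define
\[
x_w=\frac1h\int_0^h\P(X_w(t)=1)\,dt,\qquad\bar x=\frac1n\sum_wx_w.
\]
The next lemma says that either the network as a whole is busy, or a long queue receives much more service than it needs.

\begin{lemma}[\textbf{Service of a long queue}]\label{l:alternative}
Let $d$ be large in terms of $\varepsilon$ and $g$, let $d^{-\varepsilon/8}\le\lambda\le d^{\varepsilon/8}$, and let $n$ be large. There are $h$ and $M$ such that, for every node $v$ and every initial state with $Q_v(0)\ge M$,
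\[
\bar x\ge(1-\varepsilon/2)\,\xi\qquad\text{or}\qquad x_v\ge d^{-1+\varepsilon/10}.
\]
\end{lemma}

\begin{proof}
Suppose that $\bar x<(1-\varepsilon/2)\xi$. In this proof, $o(1)$ denotes terms that can be made arbitrarily small, uniformly in the initial state, by choosing first $h$ and then $M$ large. The queue of $v$ stays nonempty on $[0,h]$ unless $v$ has at least $M$ service ticks. Since $G$ is a finite irreducible chain, time averages of probabilities of graph events are within $o(1)$ of their stationary values.

Put $u=2(\log d)/\lambda$. For $t\in[u,h]$, let
\begin{align*}
P_{\mathrm{act}}(t)&=\P(v\text{ is active at some time in }[t-u,t]),&
P_{\mathrm{free}}(t)&=\P(v\text{ is free at }t),\\
P_{\mathrm{low}}(t)&=\P\big(|X(t)|\le(1-\varepsilon/4)\xi n\big),&
P_{\deg}(t)&=\P\big(\deg_{G(t-u)}v>d^2/2\big).
\end{align*}
We write $\langle\cdot\rangle=h^{-1}\int_u^h\cdot\;dt$.

\medskip
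\emph{Step 1: removing $v$.} Let $X'$ be the activity process of the network with $v$ deleted at time $t-u$, driven by the same randomness. An inactive node has no effect on the others. So $X'(t)=X(t)$ if $v$ is inactive throughout $[t-u,t]$. Consequently,
\[
P_{\mathrm{act}}(t)+P_{\mathrm{free}}(t)\ge\P\big(v\text{ has no $G(t)$-neighbor in }X'(t)\big).
\]
Given the history up to $t-u$, the pairs containing $v$ evolve independently of each other and of $X'$. Such a pair is absent at time $t$ with probability at least $1-p$ if it was absent at $t-u$, and with probability $(1-p)(1-d^{-2})$ otherwise. Suppose that $|X'(t)|\le(1-\varepsilon/4)\xi n$ and $\deg_{G(t-u)}v\le d^2/2$. Then, for large $n$, the conditional probability that $v$ has no neighbor in $X'(t)$ is at least
\[
(1-p)^{(1-\varepsilon/4)\xi n}\,(1-d^{-2})^{d^2/2}\ge\tfrac14d^{-1+\varepsilon/4}.
\]
The two conditions hold with probability at least $P_{\mathrm{low}}(t)-P_{\mathrm{act}}(t)-P_{\deg}(t)$. Hence
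\[
2P_{\mathrm{act}}(t)+P_{\mathrm{free}}(t)\ge\tfrac14d^{-1+\varepsilon/4}\big(P_{\mathrm{low}}(t)-P_{\deg}(t)\big).
\]
Markov's inequality gives $\langle P_{\mathrm{low}}\rangle\ge\varepsilon/4-o(1)$ and $\langle P_{\deg}\rangle\le2/d+o(1)$. For large $d$ we obtain
\begin{equation}\label{e:cavity}
2\langle P_{\mathrm{act}}\rangle+\langle P_{\mathrm{free}}\rangle\ge\frac{\varepsilon}{32}\,d^{-1+\varepsilon/4}.
\end{equation}

\medskip
\emph{Step 2: counting activations.} Let $\beta h$ be the expected number of activations of $v$ in $[0,h]$. If $v$ is active at some time in $[t-u,t]$, then it is active at $t-u$ or it activates in $(t-u,t]$. Also, a free node with a nonempty queue activates at rate at least $g(1)$. Therefore
\begin{equation}\label{e:count}
\langle P_{\mathrm{act}}\rangle\le x_v+u\beta,\qquad\langle P_{\mathrm{free}}\rangle\le\beta/g(1)+o(1).
\end{equation}

The number of activations exceeds the number of deactivations by at most one. Deactivations come from the clock of rate $1$, from releases, and from collisions. The expected number of releases is $o(1)$. Collisions at $v$ occur at rate at most $\lambda p\,\alpha(G(t))X_v(t)$. For large $d$, the stationary probability that $\alpha(G(t))>3\xi n$ tends to $0$ as $n\to\infty$, by \eqref{e:known}. On that event the collision rate is at most $\lambda d$. So, for large $n$,
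\begin{equation}\label{e:balance}
\beta\le(1+3\lambda\log d)\,x_v+d^{-2}.
\end{equation}
Combining \eqref{e:cavity}--\eqref{e:balance} and using the range of $\lambda$, we get
\[
\frac{\varepsilon}{32}\,d^{-1+\varepsilon/4}\le c_g\,d^{\varepsilon/8}(\log d)^2\,(x_v+d^{-2})+o(1),
\]
where $c_g$ depends only on $g(1)$. For large $d$ this gives $x_v\ge d^{-1+\varepsilon/10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:csma}]
(i) By \eqref{e:known}, $\aloc(d)\le(1+\varepsilon/3)\xi$ for large $d$. Apply case (T) of Theorem~\ref{t:upper} with $\varepsilon\xi/3$ in place of $\varepsilon$.

\medskip
(ii) Take $h$ and $M$ from Lemma~\ref{l:alternative}. Put $c=4/\varepsilon$ and
\[
Z_v=Q_v+\frac cn\sum_wQ_w,\qquad\Delta_v=Z_v(h)-Z_v(0).
\]
Active nodes have nonempty queues, so $\E\Delta_v=h\,[(1+c)\rho-x_v-c\bar x]$. Let $Q_v(0)\ge M$. In the first case of the lemma,
\[
c\bar x-(1+c)\rho\ge(c\varepsilon/2-1)\xi=\xi.
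\]
In the second case, $x_v-(1+c)\rho\ge\xi$ for large $d$. So $\E\Delta_v\le-h\xi$ in both cases.

The total variation of $Z_v$ on $[0,h]$ is dominated by $1+c$ times a Poisson$(2nh)$ variable. Since $e^y\le1+y+y^2e^{|y|}$, there is $\eta>0$ such that, for all initial states,
\[
\E\,e^{\eta\Delta_v}\le1-\eta h\xi/2\quad\text{if }Q_v(0)\ge M,\qquad
\sup_{t\le h}\E\,e^{\eta(Z_v(t)-Z_v(0))}\le2\quad\text{always}.
\]
Let $\Psi=\sum_ve^{\eta Z_v}$. The terms with $Q_v<M$ add up to at most $ne^{\eta(M-\max_wQ_w)}\Psi$, which is a negligible part of $\Psi$ when $\max_wQ_w$ is large. When $\max_wQ_w$ is bounded, so is $\Psi$. Hence there is a constant $c'$ such that, for all initial states,
\[
\E\Psi(h)\le(1-\eta h\xi/4)\,\Psi(0)+c'.
\]
Iterating with the Markov property gives $\sup_t\E\Psi(t)<\infty$. Since $e^{\eta Q_w}\le\Psi$, the theorem follows.
\end{proof}

\section{Conclusion}

Edge dynamics limit the time that a protocol has for learning its interference graph. On the dynamic Erd\H{o}s--R\'enyi graph with equal loads and slow dynamics, this determines the capacity of bounded distributed protocols. It equals the centralized capacity in the limit when edges live much longer than $\log n$, and the local independence ratio when they live much shorter. For large mean degree, the second value is asymptotically half of the first. At any fixed speed, queue-based CSMA attains this half as $d\to\infty$, and no tempered distributed protocol improves on it to first order.

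Three questions remain open. The first is the capacity in the window $\lambda\asymp1/\log n$. The second is whether Theorem~\ref{t:csma}(ii) holds for arbitrarily small $\lambda$ at a fixed large degree. The third is how slow the dynamics must be for CSMA without messages to recover the full capacity, since the protocol in Theorem~\ref{t:capacity}(II) gathers the whole graph and solves a hard optimization problem on it.

\end{document}
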